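# Faithful Shape Representation for Generic Moment-Determinate Distributions by the Distances among About $\sqrt{2d}$ Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The distribution of the distance between two samples is known to represent shape faithfully within certain parametric families, such as generic point-sets and some Gaussian mixtures. In this paper, we drop the parametric model. For $d\ge2$, let $k(d)$ be the least $k$ with $\binom k2\ge d$, except that $k(3)=4$ and $k(6)=5$. Consider a distribution on $\mathbb R^d$ which is determined by its moments and is generic, meaning that its moments are algebraically independent. We show that the joint distribution of the distances among $k(d)$ independent samples determines it, up to a rigid transformation, among all probability distributions. Thus random triangles suffice in the plane, and random tetrahedra in dimensions three to five. The number $k(d)$ is exactly the threshold for recovering the moments up to a given large level from the moments of the distances up to the same level. We also show that $d+1$ samples determine almost every Gaussian mixture with sufficiently many components among all distributions.

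**Index Terms**— Shape, invariant statistics, distribution of distances, bispectrum, method of moments.

## 1. INTRODUCTION

One way to compare two objects without aligning or labeling them is to sample points from each and compare the statistics of their distances [4]. Such a representation is *faithful* if it determines the object up to a rigid transformation. Boutin and Kemper [1] proved that the distribution of pairwise distances is faithful for generic point-sets. Boutin and Comer [2] studied the same question for planar Gaussian mixtures. Boutin, King and Walther [3] settled it, in every dimension, for mixtures with identity covariances and generic means. There are similar results for generic polygonal domains [6], and [5] discusses many related inverse problems.

In these results, the competing object must belong to the same model as the original one. Without a model, two samples are not enough (Section 2). On the other hand, by Gromov's reconstruction theorem [7], the distances among $k$ samples are enough if they are known for every $k$. The question is whether a fixed $k$ works for generic distributions, and how small it can be.

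For $k=3$ in the plane, this is the question of generic completeness of the bispectrum of the Euclidean motion group. Under nondegeneracy assumptions, completeness is known for compact groups [8] and for planar motion groups with finitely many rotations [9]. We are not aware of such a theorem for the full group.

The distribution of the distances among $k$ samples is a function of $\binom k2$ variables, and a density is a function of $d$ variables. We show that this naive count gives the exact threshold for the recovery of moments in every dimension $d\ge2$, with the two exceptions $d=3$ and $d=6$.

Counting invariants and solving for the unknowns level by level are familiar in finite-dimensional orbit recovery [10]. Here there are two additional difficulties. We must show that the linear system at every large level has full rank, and we do this by adapting a singular locus argument of Birch [11]. Moreover, the first levels are underdetermined, so the recursion has no starting point. We identify the low moments from the way in which they interact with the very high ones.

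## 2. THE CASE OF TWO SAMPLES

We first recall the result which serves as our model. A *rigid transformation* is a map $p\mapsto Mp+T$ with $M$ orthogonal. Two objects have the same *shape* if a rigid transformation maps one onto the other.

**Theorem 1.** [1] *For $N\ge d+2$, there is a nonzero polynomial $f$ in $dN$ variables with the following property. If $f(p_1,\dots,p_N)\ne0$, then every $N$-point set in $\mathbb R^d$ with the same multiset of pairwise distances as $p_1,\dots,p_N$ has the same shape.*

Two examples show what can be expected for general distributions.

First, take a density on the unit disk, bounded above and away from zero, and expand it in an angular Fourier series. Rotating a single Fourier component through a small angle preserves positivity. It also preserves the rotational average of the product density, and hence the distribution of the distance. This is Stuhrmann's ambiguity [12]. If the components of order one and two are both nonzero, rotating the second one changes the shape for all but finitely many small angles. So at least three samples are needed in the plane.

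Second, let $\rho$ be a polynomial density of degree $D$ which is positive on the closed unit disk and is not radial. For $N>kD$ and small $\varepsilon$, consider the densities
$$\rho(z)+\varepsilon\operatorname{Re}(e^{i\alpha}z^N),\qquad |z|\le1 .$$
The rotational average of their $k$-fold product does not depend on $\alpha$, although their shape does. They also have the same moments as $\rho$ in all degrees below $N$. So no fixed $k$ works for all distributions, and genericity cannot be expressed by finitely many moments.

## 3. A FAITHFUL SHAPE REPRESENTATION FOR GENERIC DISTRIBUTIONS

Let $d\ge2$, and let $p_1,\dots,p_k$ be drawn independently from a probability distribution $\mu$ on $\mathbb R^d$. The joint distribution of the numbers $\Delta_{ij}=\|p_i-p_j\|^2$ is the *$k$-sample distribution of distances* of $\mu$.

We call $\mu$ *generic* if its moments of positive degree are finite and algebraically independent over $\mathbb Q$. A randomly chosen distribution is almost surely generic as soon as each finite set of its moments has a joint density. For example, let $\rho_0$ be any compactly supported density, with nonconstant orthonormal polynomials $\psi_j$. Then $\rho_0(1+\sum\xi_j\psi_j)$ is almost surely generic if the $\xi_j$ are independent and uniform on sufficiently short intervals about zero.

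Let $k(d)$ be the least $k$ with $\binom k2\ge d$, except that $k(3)=4$ and $k(6)=5$:

| $d$ | 2 | 3–5 | 6–10 | 11–15 | 16–21 |
|---|---|---|---|---|---|
| $k(d)$ | 3 | 4 | 5 | 6 | 7 |

**Theorem 2.** *Let $k\ge k(d)$ and let $\mu$ be generic. If a probability distribution $\bar\mu$ on $\mathbb R^d$ has the same $k$-sample distribution of distances as $\mu$, then, after a rigid transformation, it has the same moments as $\mu$. If $\mu$ is determined by its moments, for instance if it has an exponential moment, then $\mu$ and $\bar\mu$ have the same shape.*

Nothing is assumed about $\bar\mu$.

The theorem has a finite version, in which $k(d)$ is optimal. Let $\mathcal P_n$ be the span of the products of at most $n$ factors taken from $\|p\|^2$ and the coordinates of $p$. This space is invariant under rigid transformations. The integrals of its elements are the *moments of level at most $n$*.

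We view a monomial $\prod\Delta_{ij}^{a_{ij}}$ as a multigraph on $k$ vertices. Its expectation is a *distance moment*, whose *level* is the largest vertex degree. The distance moments of level at most $n$ are polynomials in the moments of level at most $n$.

**Theorem 3.** *Fix $d,k\ge2$. The following hold for all sufficiently large $n$.*

*(a) If $k\ge k(d)$, there is a nonzero rational polynomial $f_n$ in the moments of level at most $n$ with the following property. If $f_n(\mu)\ne0$ and $\bar\mu$ has the same distance moments of level at most $n$ as $\mu$, then $\mu$ and $\bar\mu$ agree on $\mathcal P_n$ after a rigid transformation.*

*(b) If $k<k(d)$, this conclusion fails for every generic $\mu$. It fails for some $\bar\mu=(1+h)\mu$ with $\sup|h|$ arbitrarily small.*

### 3.1. Counting moments

We work with linear functionals $\mu$ on polynomials, normalized by $\mu(1)=1$ unless stated otherwise. Genericity and distance moments make sense for these. Scalars are extended from $\mathbb Q$ whenever necessary.

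Introduce the graded rings
$$R=\mathbb Q[x_1,\dots,x_d]/(x\cdot x),\qquad S=R[w],$$
in which all variables have degree one. The polynomials in $p$ form the ring $\mathbb Q[x,w]/(x\cdot x-w)$. So taking leading parts, with $p\mapsto x$ and $\|p\|^2\mapsto w$, identifies $\mathcal P_n/\mathcal P_{n-1}$ with $S_n$. In particular,
$$N_n:=\dim S_n=\binom{n+d-1}{d-1}+\binom{n+d-2}{d-1},\qquad \dim\mathcal P_n\sim\frac{2n^d}{d!}.\tag{1}$$
Fix a rational basis of the polynomials adapted to the spaces $\mathcal P_n$. The values of $\mu$ on the basis elements added at level $n$ define a vector $\mu_n\in S_n^*$.

The space $R_n$ is the absolutely irreducible $O(d)$-module of spherical harmonics of degree $n$. Hence the nonzero invariant tensor
$$\kappa_n=(x\cdot x')^n\in R_n\otimes R_n$$
is nondegenerate. Primes always refer to the second tensor factor.

Put $E=\binom k2$ and $m=k-1$, and number the vertices $0,\dots,m$. Write $y_j=\Delta_{0j}$, and call the other $\Delta_{ij}$ *inner* variables. Let $\mathcal G_{n,n'}$ be the span of the graphs having degree exactly $n$ at vertex $0$ and at most $n'$ at the other vertices.

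As a function of $p_0$, the polynomial $\|p_0-p\|^2$ has leading part
$$\lambda_p=w-2x\cdot p .$$
For $\gamma\in\mathcal G_{n,n'}$, define $r_\mu(\gamma)\in S_n$ by replacing each $y_j$ with $\lambda_{p_j}$ and applying $\mu$ in each of $p_1,\dots,p_m$. For $\gamma\in\mathcal G_{n,n-1}$,
$$\mu^{\otimes k}(\gamma)=\mu_n\big(r_\mu(\gamma)\big)+(\text{a polynomial in the moments of level}<n),\tag{2}$$
and $r_\mu(\gamma)$ only involves moments of level less than $n$.

For $k\ge3$, let $Q_k\subset\mathbb R^E$ be the polytope of nonnegative edge weights whose vertex degrees are all at most one. Set $v_k=E!\operatorname{vol}(Q_k)/k!$. Graphs with a nontrivial vertex symmetry lie in finitely many proper subspaces. So the number of graphs of level at most $n$, up to relabeling, is
$$(1+o(1))\,v_k\,n^E/E!.\tag{3}$$
The polytope $Q_k$ is the union of $k$ congruent pyramids of lattice height one, whose bases are the facets on which some degree equals one. Counting lattice points on one such facet gives, for $n'\le n$ with $n'/n\to1$,
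$$\frac{\dim\mathcal G_{n,n'}}{m!}=(1+o(1))\frac{v_k\,n^{E-1}}{(E-1)!}.\tag{4}$$

**Lemma 1.** *We have $v_3<2$, $v_4<2$, and $v_k>2$ for all $k\ge5$.*

*Proof.* Since $Q_3$ lies in the simplex $\sum a_{ij}\le3/2$, we have $v_3\le(3/2)^3/6$.

The graphs of level at most $n$ correspond to the symmetric $k\times k$ nonnegative integer matrices with all row sums $n$. For $k=4$ and $k=5$, the generating functions of these matrices are [13]
$$\frac{1+4t+10t^2+4t^3+t^4}{(1-t)^7(1+t)}\qquad\text{and}\qquad\frac{H(t)}{(1-t)^{11}(1+t)^6},$$
where $H$ is palindromic of degree 12, with initial coefficients $1,21,222,1082,3133,5722,7013$. Thus $v_4=10/24$ and $v_5=27375/(64\cdot120)>3$.

Finally, $Q_{k+1}$ contains $[0,1/k]^k\times(1-1/k)Q_k$, so
$$(k+1)\frac{v_{k+1}}{v_k}\ge\frac{(E+k)!}{E!\,k^k}\Big(1-\frac1k\Big)^E.$$
For $k=5$, the right side exceeds $12$. For $k\ge6$, it is at least $\big((k-1)/(2\sqrt e)\big)^k>(3/2)^k>k+1$. ∎

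Thus $k\ge k(d)$ holds exactly when $E>d$, or when $E=d$ and $v_k>2$. In Sections 3.2 and 3.3 we take $k=k(d)$, so that $2\le m\le d$.

### 3.2. Passing from one level to the next

We shall show that the linear system (2) determines $\mu_n$. Let $(\epsilon_1,\dots,\epsilon_m)=(1,\dots,1,1-m)$, and put
$$z=\sum_j\epsilon_jp_j,\qquad G=z\cdot z-1=-1-\sum_{i<j}\epsilon_i\epsilon_j\Delta_{ij}.$$
As a polynomial in the points, $G$ is irreducible. In the next two proofs, functionals are complex and are not normalized.

**Lemma 2.** *Let $P(p_1,\dots,p_m)\in\mathcal P_{n-1}^{\otimes m}$ be nonzero, symmetric and divisible by $G^c$. Let $Z\subset\mathcal P_{n-1}^*$ be the set where the gradient of the form $\mu\mapsto\mu^{\otimes m}(P)$ vanishes. Then*
$$\operatorname{codim}Z\ge2^{-m}\binom{\lfloor c/m\rfloor+d}{d}.$$

*Proof.* Write $P=G^bP_0$, where $b\ge c$ and $G\nmid P_0$. Choose a complex point $(q_1,\dots,q_m)$ at which $G=0$ and $P_0\ne0$. Let $\mathcal D$ be the space of constant coefficient differential operators on $\mathbb C^d$ of order at most $c/m$. For $A_2,\dots,A_m\in\mathcal D$, let $\nu_j$ be the functional $g\mapsto(A_jg)(q_j)$. We claim that
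$$(\nu_2\otimes\dots\otimes\nu_m)P\not\equiv0\quad\text{if all the }A_j\text{ are nonzero.}\tag{5}$$

Choose complex orthogonal coordinates in which $\sum\epsilon_jq_j=(1,0,\dots,0)$, and write $z=(1+t,\eta)$. Give weight two to the first coordinate of each $p_j-q_j$, and weight one to the others. The lowest weight part of $P$ is then a nonzero multiple of $W^b$, where $W=2t+\eta\cdot\eta$.

Let $A=\prod_{j\ge2}A_j^{\rm top}(\epsilon_j\partial)$, where $A_j^{\rm top}$ is the highest weight part of $A_j$. The part of lowest possible weight in (5) is a nonzero multiple of $AW^b$, evaluated at $(t,\eta)=\epsilon_1(p_1-q_1)$.

The operator $A$ is nonzero and weighted homogeneous, and its order is at most $c$. We can write
$$Ae^{sW}=e^{sW}\sum_{i\le c}a_i(\eta)s^i.$$
The monomial $\partial_t^i\partial_\eta^\beta$ contributes $(2s)^i(2s\eta)^\beta$ plus terms of lower degree in $\eta$. By weighted homogeneity, $\beta$ determines $i$. So the $a_i$ are not all zero. Comparing the coefficients of $s^b$ gives
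$$AW^b=\sum_i\frac{b!}{(b-i)!}\,a_i(\eta)W^{b-i}\ne0,$$
because $W$ and $\eta$ are independent variables. This proves (5).

Let $Z_0$ be an irreducible component of $Z$ of largest dimension. It is a cone. Consider the set of $(A_2,\dots,A_m)\in\mathcal D^{m-1}$ for which the sum of every nonempty subset of the $\nu_j$ lies in $Z_0$. This set contains the origin, so its codimension is at most $2^m\operatorname{codim}Z$. By polarization, the polynomial in (5) vanishes on it. It therefore lies in the union of the subspaces $A_j=0$, each of which has codimension $\dim\mathcal D$. ∎

**Lemma 3.** *For each $J\ge0$ there is $n_0(J)$ such that $r_\mu(\mathcal G_{n,n-J-1})$ spans $S_n$ for all $n\ge n_0(J)$ and all generic $\mu$.*

*Proof.* Put $c=\lfloor n^{1-1/(2d)}\rfloor$ and $n'=n-J-1-m!\,c$. Let $\mathcal G$ be the subspace of $\mathcal G_{n,n'}$ fixed by the permutations of the vertices $1,\dots,m$. Let $\widehat G$ be the product of the $m!$ permuted copies of $G$. Then $\widehat G^c\mathcal G\subset\mathcal G_{n,n-J-1}$.

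Fix a nonzero $\varphi\in S_n^*$. Let $\varphi_i\in R_i^*$ be its component on $w^{n-i}R_i$, and let $\ell$ be the largest index with $\varphi_\ell\ne0$. The functionals with a given $\ell$ form a projective family of dimension $N_\ell-1$. We shall show that the $\mu$ for which $\varphi$ annihilates $r_\mu(\widehat G^c\mathcal G)$ form a set of codimension at least $N_\ell$.

Let $\Lambda\gamma$ be the polynomial in $p_1,\dots,p_m$ obtained by replacing $y_j$ with $\lambda_{p_j}$ in $\gamma$ and applying $\varphi$. With $\delta=\sum_j\partial/\partial y_j$, Taylor's formula gives
$$\Lambda\gamma=\sum_{i\le\ell}\frac1{(n-i)!}\,\varphi_i\Big((\delta^{n-i}\gamma)\big|_{y_j=-2x\cdot p_j}\Big).$$

*Step 1. If $\delta^{n-\ell}\gamma\ne0$, then $\Lambda\gamma\ne0$.*

Let $\gamma_0$ be the part of $\delta^{n-\ell}\gamma$ of highest degree in the inner variables. The parts of $\gamma$ of higher inner degree are killed by every $\delta^{n-i}$ with $i\le\ell$. So if $\Lambda\gamma=0$, its terms of highest degree in the points show that $\varphi_\ell$ annihilates $\gamma_0|_{y_j=x\cdot p_j}$, for all $p_1,\dots,p_m$.

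The same then holds for every $O(d)$-translate of $\varphi_\ell$, and hence for all of $R_\ell^*$. Thus $\gamma_0$ vanishes at $y_j=x\cdot p_j$ for every null vector $x\in\mathbb C^d$.

Fix affinely independent real points $p_j$. Since $m-1<d$, the vector $(x\cdot(p_j-p_1))_{j\ge2}$ takes a dense set of values as $x$ runs over the nonzero null vectors. Translating all the points adds an arbitrary common constant to the $y_j$, and it preserves the inner variables. So $\gamma_0$ vanishes for all $y$. The inner variables are algebraically independent, so $\gamma_0=0$. This is a contradiction.

*Step 2. For large $n$ and every $\ell\le n$, the rank of $\delta^{n-\ell}$ on $\mathcal G$ is at least $N_\ell$.*

For an inner monomial $\alpha$, let $B_\alpha(i)$ be the span of the monomials $y^a$ with $|a|=i$ and $a_j\le n'-\deg_j\alpha$ for all $j$. The map $\delta^{n-\ell}:B_\alpha(n)\to B_\alpha(\ell)$ is injective or surjective. This is the dual form of the strong Lefschetz property [14], which states that multiplication by any power of $\sum y_j$ has maximal rank between the graded pieces of $\mathbb C[y]/(y_1^{b_1},\dots,y_m^{b_m})$.

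The allowed exponents are closed under decreasing their entries. A uniformly random exponent of degree $n$ can be decreased to a uniformly random exponent of degree $\ell$, by running Pólya's urn backwards. Hence
$$\dim B_\alpha(\ell)\ge\omega\dim B_\alpha(n),\qquad\omega=\prod_{i=1}^{m-1}\frac{\ell+i}{n+i}\le1.$$

Sum the blocks over the permutation orbit of $\alpha$. Injectivity and surjectivity both pass to the invariant subspaces. Each invariant subspace has at least $1/m!$ of the full dimension. By (4), the rank on $\mathcal G$ is therefore at least
$$(1+o(1))\,\omega\,v_k\,\frac{n^{E-1}}{(E-1)!}.$$
On the other hand, since $m\le d$, (1) gives
$$N_\ell\le2\omega\binom{n+d-1}{d-1}=(2+o(1))\,\omega\,\frac{n^{d-1}}{(d-1)!}.$$
Both estimates are uniform in $\ell$. The claim follows because $E>d$, or $E=d$ and $v_k>2$.

*Step 3. Counting dimensions.*

Choose a subspace of $\mathcal G$ of dimension $N_\ell$ on which $\Lambda$ is injective. It yields an $N_\ell$-dimensional space of forms
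$$\mu\longmapsto\varphi\big(r_\mu(\widehat G^c\gamma)\big)=\mu^{\otimes m}\big(\widehat G^c\Lambda\gamma\big).$$
We have $c^d/n^{d-1}\to\infty$. So by Lemma 2, for large $n$, the gradient of each nonzero form in this space vanishes in codimension at least $2N_\ell$.

The gradients of a basis are thus linearly dependent only on a set of codimension at least $2N_\ell-(N_\ell-1)$. Away from this set, the common zero set of the forms is smooth of codimension $N_\ell$. Hence the whole common zero set has codimension at least $N_\ell$.

Now let $\varphi$ and $\ell$ vary. The $\mu$ for which spanning fails form a set of codimension at least one. So some maximal minor of $r_\mu$ is a nonzero homogeneous rational polynomial in $\mu$. It remains nonzero when we set $\mu(1)=1$, and it does not vanish at any generic $\mu$. ∎

### 3.3. Recovering the low moments

By (2) and Lemma 3, finitely many moments of a generic $\mu$, together with the distance moments, determine all the others. We now rule out a competitor which starts from different low moments. We allow a general real closed field, since this is needed for Theorem 3.

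**Proposition 1.** *Let $\mu,\bar\mu$ be normalized functionals with values in a real closed field $\mathbb K$. Suppose that $\mu$ is generic and that all their $k$-sample distance moments agree. Then they differ by a rigid transformation of $\mathbb K^d$.*

*Proof.* Bars denote quantities attached to $\bar\mu$. Put
$$u_i=\mu(\lambda_p^i)\in S_i,\qquad M_{ij}=\mu\big(\lambda_p^i\otimes\lambda_p^j\big)\in S_i\otimes S_j.$$

*Step 1. The high moments of $\bar\mu$ are free parameters.*

Let $F_n$ be the field generated over $\mathbb Q$ by the moments of level at most $n$ of both functionals. By (2) and Lemma 3, for $n\ge n_0(0)$ we can solve for $\mu_n$:
$$\mu_n=\bar\mu_n\circ\Theta_n+\beta_n.$$
Here the linear map $\Theta_n:S_n\to S_n$ and the vector $\beta_n$ have entries in $F_{n-1}$. Thus $F_n=F_{n-1}(\bar\mu_n)$, and the transcendence degree of $F_n$ over $F_{n-1}$ is at most $N_n$.

Since $\mu$ is generic, the transcendence degree of $F_n$ over $\mathbb Q$ is at least $N_1+\dots+N_n$. So the increment can fall short of $N_n$ only finitely many times. For all large $n$, the coordinates of $\bar\mu_n$ are therefore algebraically independent over $F_{n-1}$.

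We may thus differentiate any equality in $F_n$ with respect to these coordinates. For such a derivation $D$, the vector $D\bar\mu_n$ is arbitrary, and $D\mu_n=D\bar\mu_n\circ\Theta_n$. Differentiating the distance moments of $\gamma\in\mathcal G_{n,n-1}$ and of $\Delta_{01}^n$ gives
$$\Theta_n\,r_\mu(\gamma)=r_{\bar\mu}(\gamma),\qquad\Theta_nu_n=\bar u_n.\tag{6}$$
Taking $\gamma=y_1^ay_2^{n-a}$, and using the second equality when $a=0$ or $a=n$, we get
$$\Theta_n(u_au_{n-a})=\bar u_a\bar u_{n-a}\qquad(0\le a\le n).\tag{7}$$

Together with Lemma 3, (6) also shows that, *for each fixed $J$ and all large $n$, the entries of $\Theta_n$ lie in $F_{n-J-1}$.* So $\Theta_n$ stays constant when we differentiate with respect to the levels just below $n$.

*Step 2. For fixed $i,j\ge0$ and all large $b$,*
$$(\Theta_{b+i}\otimes\Theta_{b+j})(\kappa_bM_{ij})=\kappa_b\bar M_{ij}.\tag{8}$$

Consider the triangle $\gamma=\Delta_{01}^b\Delta_{02}^i\Delta_{12}^j$, whose vertex degrees are $b+i$, $b+j$ and $i+j$. Apply $\mu$ at vertex $2$, and take leading parts at vertices $0$ and $1$. The result is $(-2)^b\kappa_bM_{ij}$.

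If $i=j$, we obtain (8) by differentiating the distance moment of $\gamma$ twice with respect to $\bar\mu_{b+i}$. If $i>j$, we obtain it by differentiating the first equality in (6) with respect to $\bar\mu_{b+j}$. The case $i<j$ follows by symmetry.

For $i=j=0$, (8) says that $\Theta_b\otimes\Theta_b$ fixes $\kappa_b$. Since $\kappa_b$ is nondegenerate, $\Theta_b$ restricts to a bijection of $R_b$. We write $\theta$ for these restrictions, in all large degrees. The case $j=0$ of (8) now gives, for fixed $i$ and large $b$,
$$\Theta_{b+i}(q\,u_i)=\theta(q)\,\bar u_i\qquad(q\in R_b).\tag{9}$$

*Step 3. The map $\theta$ respects cumulants.*

Define formal series by
$$U(s)=\sum_iu_i\frac{s^i}{i!}=e^{sw+C(s)},\qquad C(s)=\sum_{i\ge1}c_i\frac{s^i}{i},\quad c_i\in R_i.$$
We claim that, for each fixed $L\ge2$ and all large $b$,
$$\theta(c_L\,q)=\bar c_L\,\theta(q)\qquad(q\in R_b).\tag{10}$$

We have $U(s)U(t)=B(s,t)\,U(s+t)$, where
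$$B(s,t)=e^{C(s)+C(t)-C(s+t)}=1-t\sum_{i\ge2}c_is^{i-1}+O(t^2).$$

Up to a nonzero constant factor and terms of lower level, $\bar c_n$ is the contraction of $\bar\mu_n$ with $\kappa_n$. This contraction maps $S_n^*$ onto $R_n$. By Step 1, there is thus a derivation $D:F_{b+L}\to\mathbb K$, vanishing on $F_{b-1}$, such that
$$D\bar c_b=\theta(q),\qquad D\bar c_n=0\quad(b<n\le b+L).$$
For large $b$, it kills the entries of $\Theta_b,\dots,\Theta_{b+L}$. It also kills $u_i$ and $\bar u_i$ for $i<b$.

Apply $D$ to (7), for $b\le a\le n\le b+L$. Modulo terms of total degree greater than $b+L$ in $s$ and $t$, the resulting equalities say that
$$\Theta\big(DU(s)\,U(t)\big)=D\bar U(s)\,\bar U(t).$$
Now $DU(s)\,U(t)=DC(s)\,B(s,t)\,U(s+t)$, and the coefficients of $DC(s)B(s,t)$ are elements of $R$ of degree at least $b$. We may therefore use (9) and cancel the invertible series $\bar U(s+t)$. To the same order, this gives
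$$\theta\big(DC(s)\,B(s,t)\big)=D\bar C(s)\,\bar B(s,t).$$
Setting $t=0$ shows that $Dc_b=q$, and that $Dc_n=0$ for $b<n\le b+L$. The coefficient of $t\,s^{b+L-1}$ then gives (10).

*Step 4. The map $\theta$ yields an orthogonal matrix.*

For some $J$, the subalgebra generated by $c_2,\dots,c_J$ contains $R_a$ for all large $a$. The coordinates of these $c_L$ are algebraically independent, and the assertion is a rank condition in each degree. So it suffices to check it for one choice of the $c_L$.

Let this choice include, for each $i$, two powers of $x_i$ with coprime exponents, and a monomial $x_i^{r}x_j$ for each $j\ne i$. We can give all of these distinct degrees. In a monomial of large degree, some $x_i$ has a large exponent. The pure powers reduce the other exponents to bounded size, and the monomials $x_i^rx_j$ then remove them. What is left is a large power of $x_i$, which is a product of the two coprime powers.

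For a homogeneous $g\in R$, consider multiplication by $g$ as an operator on $R_{\ge b_0}$, with $b_0$ large. For large $a$, (10) shows that conjugation by $\theta$ maps the space of multiplications by elements of $R_a$ into itself. Conjugation is injective, so it maps this finite-dimensional space onto itself. Hence $T_i=\theta x_i\theta^{-1}$ commutes with multiplication by every element of large degree.

In particular, $x_2^a\,T_i(x_1^a)=x_1^a\,T_i(x_2^a)$ for large $a$. It follows that $T_i(x_1^a)=x_1^a\,x_i^*$ for some $x_i^*\in R_1$. For $d\ge3$, this is because $R$ is a free module over $\mathbb K[x_1,x_2]$. For $d=2$, it is because $x_1^aR_1=R_{a+1}$.

For $q$ of large degree, $x_1^aT_i(q)=qT_i(x_1^a)$, and $x_1$ is not a zero divisor. So $T_i$ is multiplication by $x_i^*$ in large degrees:
$$\theta(x_iq)=x_i^*\,\theta(q).\tag{11}$$

Write $x^*=Ox$ for a matrix $O$. By (11), $x^*\cdot x^*=0$ in $R$, so $O^TO=\sigma I$ for a scalar $\sigma$. Applying $\theta\otimes\theta$ to $\kappa_{b+1}=(x\cdot x')\kappa_b$ gives $\kappa_{b+1}=\sigma\kappa_{b+1}$. Hence $O$ is orthogonal.

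*Step 5. Comparing the moments.*

Moving $\bar\mu$ by $p\mapsto Mp+T$ acts on the $\lambda_p$ through the automorphism $x\mapsto M^Tx$, $w\mapsto w-2x\cdot T$ of $S$. Identities (8)–(11) persist when $\Theta$ is composed with this automorphism.

Choose $M$ so that $x^*=x$, and $T$ so that $\bar c_1=c_1$. Then $\theta$ is $R$-linear in large degrees. By (10), $\bar c_L=c_L$ for all $L\ge2$. Thus $\bar u_i=u_i$ for all $i$.

The $u_i$ are monic in $w$, so they form a basis of $S$ over $R$. Therefore (9) gives $\Theta_{b+i}(qg)=\theta(q)\,g$ for all $q\in R_b$ and $g\in S_i$. Since $\theta\otimes\theta$ fixes $\kappa_b$, (8) becomes
$$\kappa_bM_{ij}=\kappa_b\bar M_{ij}.$$
Set $w=w'=0$. We find that $\mu$ and $\bar\mu$ agree on $(x\cdot p)^i(x'\cdot p)^j$ whenever $x,x'$ are null vectors over $\mathbb K(\sqrt{-1})$ with $x\cdot x'\ne0$.

Every nonzero $v\in\mathbb K^d$ is the sum of two such vectors, namely $(v\pm\sqrt{-1}\,v')/2$, where $v'\perp v$ and $\|v'\|=\|v\|$. So $\mu$ and $\bar\mu$ agree on all powers $(v\cdot p)^n$, and these span the polynomials. ∎

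### 3.4. Proofs of the theorems

The distances among $k$ samples include those among fewer samples. So for Theorem 2 and Theorem 3(a), we may take $k=k(d)$.

*Proof of Theorem 2.* All distance moments of $\bar\mu$ are finite. By Fubini's theorem, so are all its moments. Apply Proposition 1 with $\mathbb K=\mathbb R$. ∎

*Proof of Theorem 3.* (a) Call a real normalized functional on $\mathcal P_n$ *bad* if some other one has the same distance moments of level at most $n$ without being a rigid image of it. The bad functionals form a semialgebraic set defined over $\mathbb Q$. If this set has empty interior, it lies in the zero set of a nonzero rational polynomial $f_n$, as required.

Suppose that it has interior for infinitely many $n$. For each such $n$, choose a generic $\mu^{(n)}$ whose restriction to $\mathcal P_n$ is bad, together with a competitor $\bar\mu^{(n)}$. Put $n_0=n_0(0)$. For $n\ge n_0$, no rigid transformation makes these two agree on $\mathcal P_{n_0}$. Otherwise, by (2), Lemma 3 and induction on the level, they would agree on $\mathcal P_n$.

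Take an ultraproduct over these $n$, along a nonprincipal ultrafilter. We obtain two functionals on all polynomials, with values in a real closed field. The first is generic, and their distance moments agree at every level. By Proposition 1, they differ by a rigid transformation. By Łoś's theorem, $\mu^{(n)}$ and $\bar\mu^{(n)}$ then agree on $\mathcal P_{n_0}$ after a rigid transformation, for infinitely many $n$. This is a contradiction.

(b) Here $E<d$, or $E=d$ and $v_k<2$. There are $O(n^E)$ distance moments of level at most $n$, and (3) bounds their number when $E=d$. By (1), for large $n$, the number $\dim\mathcal P_n-1$ exceeds their number by more than $d(d+1)/2$, the dimension of the group of rigid transformations.

The polynomial map from moments to distance moments attains its largest rank at a generic $\mu$. Its fiber through $\mu$ is therefore locally a manifold of dimension greater than $d(d+1)/2$. So this fiber contains points arbitrarily close to $\mu$ which are not rigid images of $\mu$.

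It remains to realize these points by distributions. The moment matrices of a generic $\mu$ are nonsingular, so no nonzero polynomial vanishes $\mu$-almost everywhere. Hence the linear map $h\mapsto(h\mu)|_{\mathcal P_n}$ sends the bounded functions onto $\mathcal P_n^*$. Every normalized functional close to $\mu$ thus comes from a probability distribution $(1+h)\mu$ with $h$ small. ∎

Proposition 1 does not use positivity. So a generic compactly supported real planar image of integral one is determined, among all compactly supported real integrable images, by its triple correlation averaged over rotations and reflections, up to a rigid transformation. This is the generic completeness of the bispectrum discussed in Section 1.

## 4. THE CASE OF GAUSSIAN MIXTURES

A finite Gaussian mixture depends on finitely many parameters, so it is not generic in the above sense. Theorem 3 nevertheless applies to it. We use $d+1$ samples, which equals $k(d)$ for $d=2$ and $d=3$.

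**Theorem 4.** *For each $d\ge2$ there is $N(d)$ with the following property. If $N\ge N(d)$, then for Lebesgue almost every choice of weights, means and covariances, the mixture of $N$ Gaussians is determined up to a rigid transformation, among all probability distributions on $\mathbb R^d$, by its $(d+1)$-sample distribution of distances.*

*Proof.* Take $k=d+1$, so that $m=d$. Gaussian mixtures are determined by their moments. By Theorem 3(a) and (2), it suffices to find one large $n_1$ such that almost every mixture satisfies the following conditions:

1. $f_{n_1}(\mu)\ne0$;
2. $r_\mu(\mathcal G_{n,n-1})$ spans $S_n$, for each $n>n_1$.

Each of these countably many conditions is the nonvanishing of a polynomial in the parameters. So it is enough to verify each one at a single parameter value, and we may use zero covariances and zero weights.

By Carathéodory's theorem, the distributions with $N\ge\dim\mathcal P_{n_1}$ atoms fill a set of moment vectors with nonempty interior. This gives the first condition.

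For the second, take $8d$ atoms with distinct pairwise distances, grouped into eight ordered $d$-tuples. Put $K=(8d)^d$. An inner polynomial of degree at most $K$ can single out any one of the distance matrices of $d$-tuples of atoms. For $d\ge3$, the distance matrix of a tuple of distinct atoms determines the ordered tuple. For $d=2$, it determines the pair up to order.

Hence, for each of our eight tuples $(q_1,\dots,q_d)$, the span of $r_\mu(\mathcal G_{n,n-1})$ contains
$$\prod_j\lambda_{q_j}^{a_j},\qquad|a|=n,\quad\text{all }a_j<n-K,\tag{12}$$
where the product is symmetrized in $q_1,q_2$ if $d=2$. We claim that these elements span $S_n$ when $n\ge2d(K+1)$. This is a Zariski open condition on the eight tuples, so we may check it in a special position.

Suppose that $\varphi\in S_n^*$ annihilates all the elements (12). The polynomial $\Phi(p)=\varphi(\lambda_p^n)$ determines $\varphi$, and it is harmonic because $x\cdot x=0$.

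On the hyperplane through a tuple, we have $\lambda_p=\sum\beta_j(p)\lambda_{q_j}$, where the $\beta_j$ are barycentric coordinates. For $d\ge3$, the restriction of $\Phi$ to this hyperplane therefore has the form
$$\sum_j\beta_j^{\,n-K}P_j,\qquad\deg P_j\le K.\tag{13}$$
For $d=2$, the same holds for $\Phi(p)+\Phi(q_1+q_2-p)$.

Place two tuples in one hyperplane, so that their $2d$ barycentric coordinates are pairwise nonproportional. A polynomial which has the form (13) for both tuples is zero. Indeed, on a general line with parameter $\tau$, these coordinates vanish at distinct points $\tau_i$. The polynomials $(\tau-\tau_i)^{n-j}$, for $0\le j\le K$, are linearly independent, by duality with Hermite interpolation.

For $d\ge3$, two tuples thus force $\Phi$ to vanish on a hyperplane. For $d=2$, two concentric segments on a line force $\Phi$ to be odd on this line about their midpoint. Two further segments, with another midpoint, then force $\Phi$ to vanish on the line.

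With eight tuples, we can therefore make $\Phi$ vanish on two parallel hyperplanes. By Schwarz reflection, $\Phi$ is odd across both, and so it is periodic in the normal direction. Being a polynomial, it is constant in that direction, and hence zero. ∎

## 5. CONCLUSION

We have shown that a generic, moment-determinate distribution on $\mathbb R^d$ is represented without loss, up to a rigid transformation, by the distribution of the distances among $k(d)\approx\sqrt{2d}$ samples. The competing distribution is arbitrary. In the plane, three samples suffice and two do not. The distribution of random triangles also represents almost every planar Gaussian mixture with sufficiently many components.

In higher dimensions, the optimality of $k(d)$ is proved in the sense of Theorem 3, for the recovery of moments up to a given level. We have not shown that, for $3\le k<k(d)$, a generic distribution can share its entire $k$-sample distribution of distances with a different shape. Our results also concern exact identification only. Explicit polynomials $f_n$ and stability estimates would be needed to turn this representation into a statistical test.
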